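# EXACT MINIMAX RATES IN WICKSELL'S CORPUSCLE PROBLEM FOR OCCLUDED SPHERES SEEN AT FINITE RESOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The union set of a Poisson system of spheres in $\mathbb R^m$ is inspected at $N$ test points, each of which reports only whether it is covered. The diameters lie in a compact interval above the resolution limit, and their distribution function $F$ has Hölder smoothness $\alpha>0$. We prove that the minimax rate for estimating $F$ uniformly is $(\log N/N)^{\alpha/(2\alpha+m+2)}$. The lower bound holds for every non-sequential test system with a fixed minimal spacing, and for Poisson test points of fixed intensity with noisy labels. The rate is attained almost surely by inverting the empirical covariance in a section of any dimension. In terms of rates, a line is therefore as informative as the whole specimen. Occlusion, on the other hand, changes the exponent. For planar sections in $\mathbb R^3$, a fixed minimal spacing and $\alpha>1/2$, the optimal exponent is $\alpha/(2\alpha+5)$ for the union set and $\alpha/(2\alpha+3)$ if the profiles are seen individually. The main tool is an identity which writes the logarithm of every $k$-point vacancy probability as a bounded signed mixture of logarithms of two-point probabilities.

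*2020 Mathematics Subject Classification:* 60D05, 62G05, 62C20, 62M30.

*Keywords:* Poisson-grain model, spherical grains, point counting, covariance, stereological estimator, minimax lower bound.

## 1. Introduction and Notation

Let spheres with intensity $\mu$ and continuous diameter distribution function (DF) $F$ be scattered in space and cut by a hyperplane. Wicksell [20] found that the intensity $g(t)\,dt$ of profiles with diameter in $dt$ and the function $T=\mu(1-F)$ determine each other through

$$
g(t)=\mu t\int_t^\infty\frac{dF(D)}{\sqrt{D^2-t^2}},\qquad T(r)=\frac2\pi\int_r^\infty\frac{g(t)\,dt}{\sqrt{t^2-r^2}}. \tag{1.1}
$$

From $N$ exactly measured profile diameters, a smooth $F$ can be estimated at a point with the optimal rate $(\log N/N)^{1/2}$, see [7, 9, 10]. Heinrich and Werner [12] posed the problem in which the profiles overlap and only their union is visible. We use their model in any dimension $m\ge2$.

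**Condition (Poi).** The centres form a stationary Poisson process of intensity $\mu>0$ in $\mathbb R^m$, and the diameters are independent marks with DF $F$. The union of the closed spheres is denoted by $\Xi$.

In [12] a uniformly strongly consistent estimator of $F$ is built from the covariance and the exposed tangent points of a hyperplane section of $\Xi$, continuing [11, 16]. For full-dimensional observations, Hug, Last, Pawlas and Weil [14] obtain the parametric rate. These papers assume that the boundary of the union set is known exactly. In a section of dimension at least two, however, an arbitrarily small piece of exact boundary reveals the diameter of its profile. Occlusion prevents the measurement of diameters in earnest only when the resolution is finite, as it is in any image or point count.

The aim of this paper is to determine what can be learned about $F$ in that situation. For diameters in a fixed interval above the resolution limit, Hölder smooth $F$, and the observation schemes of Section 2, we reach three conclusions about rates of convergence.

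1. Second-order methods are optimal. No use of larger configurations of test points improves on the covariance.
2. For a given number of test points, sectioning costs nothing. Linear, planar and full-dimensional test systems have the same minimax rate.
3. For planar sections in $\mathbb R^3$ and Hölder exponent above $1/2$, occlusion costs a power of the sample size, and we identify that power.

It is classical that the covariance of $\Xi$ determines $\mu$ and $F$, see [2, 16]. Inversion of an empirical covariance has also been used for the $M/G/\infty$ queue [1, 8], and our estimator follows this idea. Digitized Boolean models are studied in [13, 18], where the targets are specific intrinsic volumes and the resolution tends to infinity. We know of no earlier minimax lower bound for $F$ from point observations of $\Xi$. The difficulty is that such a bound must control the joint law of all labels, for all positions of the test points.

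Section 2 describes the observations and the estimator and states the results. Section 3 proves the geometric identity behind the lower bound. The upper and lower bounds follow in Sections 4 and 5. Section 6 treats individually observed profiles, and Section 7 contains some remarks.

We write $B(x,r)$ for the closed ball with centre $x$ and radius $r$, $|\cdot|$ for Lebesgue measure and $\oplus$ for Minkowski addition. The *trace* of a sphere on a set $K$ is its intersection with $K$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed quantities $m,\mu,a,B,\alpha,L,\delta,p$.

## 2. Preliminaries and Main Results

Fix $\alpha>0$ and $0<2\delta\le a<B$, and put $k_0=\lceil\alpha\rceil-1$. Let $\mathcal F$ be the class of DFs with $F(a)=0$, $F(B)=1$ and

$$
|F^{(k_0)}(s)-F^{(k_0)}(t)|\le L|s-t|^{\alpha-k_0}\quad\text{for } s,t\in\mathbb R. \tag{2.1}
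$$

We fix a $C^\infty$ probability density $f^*$ that is positive exactly on $(a,B)$, and assume that $L$ exceeds the constant which its DF needs in (2.1).

The test system $K$ may be random. It is always observed and independent of the spheres, and its law does not depend on $F$. The *label* of $y\in K$ is $1_\Xi(y)$. We consider two forms of finite resolution. Let $W_n=[0,n]^d$ be a window in a $d$-dimensional subspace of $\mathbb R^m$, where $1\le d\le m$.

**Condition (S$_\delta$).** The set $K\subset\mathbb R^m$ has at most $N$ points, with mutual distances at least $\delta$. The labels are observed without error.

**Condition (P$_\rho$).** The set $K$ is a Poisson process on $W_n$ with intensity $\rho\ge1$, and $N=n^d$. Each label is reversed independently with a known probability $p\in(0,1/2)$.

An example of (S$_\delta$) is the *jittered grid*. It consists of those points $3\delta z+U_z$, $z\in\mathbb Z^d$, which fall in $W_n$, where the $U_z$ are independent and uniform on $[-\delta,\delta]^d$. Its size is of order $n^d$, and in this example we also write $N=n^d$.

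Put $\nu=(m-1)/2$. Two spheres of diameter $D$ whose centres are at distance $t$ intersect in the volume

$$
\gamma_D(t)=b_m\int_t^\infty (D^2-u^2)_+^{\nu}\,du, \tag{2.2}
$$

where $b_m$ is the volume of an $(m-1)$-ball of diameter one. Let $q(t)$ be the probability that two given points at distance $t$ are both uncovered. Up to an additive constant, $q$ is the covariance of $\Xi$. Condition (Poi) gives

$$
q(t)=e^{\psi(t)-2\psi(0)},\qquad \psi(t)=\mu\int\gamma_D(t)\,dF(D). \tag{2.3}
$$

**Theorem 2.1.** *For every set $K\subset\mathbb R^m$ of $k$ points there is a signed measure $\sigma_K$ on $[0,\infty)$, with total variation at most $3k^{m+1}$, such that*

$$
\log \mathsf P(K\cap\Xi=\emptyset)=\int\log q(t)\,\sigma_K(dt)
$$

*holds under Condition (Poi) for all $\mu$ and all $F$ with finite $m$-th moment.*

The essential point is that the bound on $\sigma_K$ does not depend on the positions of the points.

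We next construct the estimator. From the jittered grid, and also under (P$_\rho$), one can extract $N'\asymp N$ i.i.d. pairs $(t_i,Z_i)$ such that $t_i$ has a known density $\varphi$ on $[a,B]$ and

$$
\varphi\ge c,\qquad |Z_i|\le C,\qquad \mathsf E(Z_i\mid t_i)=q(t_i)\quad\text{for } t_i\in[a,B]. \tag{2.4}
$$

Here $t_i$ is the distance between two test points with observed labels $Y,Y'$, and
$$Z_i=\frac{(1-p-Y)(1-p-Y')}{(1-2p)^2},$$
with $p=0$ for the grid. The test points are selected as follows.

* In the grid, let $z$ run through a sparse sublattice. Pair the points with indices $z$ and $z+je_1$, where $j$ is drawn uniformly from $\{1,\dots,\lceil B/3\delta\rceil\}$. For given $j$ the distance has a continuous density which is positive on $((3j-2)\delta,(3j+2)\delta)$. These intervals cover $[a,B]$.
* Under (P$_\rho$), take well separated cubes of side $B+1$ in $W_n$ and draw two test points from each. If a cube has fewer than two, set $t_i=Z_i=0$.

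The pairs are independent because the parts of $\Xi$ in sets more than $B$ apart are independent.

Put
$$
\beta=\alpha+\nu+1,\qquad r_N=\Big(\frac{\log N}{N}\Big)^{\alpha/(2\alpha+m+2)},
$$
and note that $2\beta+1=2\alpha+m+2$. Divide $[a,B]$ into intervals $I$ of equal length $h\asymp(\log N/N)^{1/(2\beta+1)}$. Let $e_{I,0},\dots,e_{I,k_1}$ be the orthonormal Legendre polynomials of $I$, extended by zero, with $k_1=k_1(\alpha,m)$ from Lemma 4.1. Define

$$
\hat q_n(t)=\max\Big\{\frac1N,\ \sum_{I,k}e_{I,k}(t)\,\frac1{N'}\sum_{i=1}^{N'}\frac{Z_i\,e_{I,k}(t_i)}{\varphi(t_i)}\Big\}, \tag{2.5}
$$

where terms with $t_i\notin[a,B]$ are zero.

Choose $\zeta\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Let $\zeta^*$ be its derivative of order $\nu$. For even $m$ this means $\zeta^*(x)=\pi^{-1/2}\int_0^x(x-y)^{-1/2}\zeta^{(m/2)}(y)\,dy$. With $\zeta_h^*(x)=h^{-\nu-1}\zeta^*(x/h)$ we set, for $a\le r\le B$,

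$$
\hat T_n(r)=\frac1{b_m\Gamma(\nu+1)}\int_r^B\log\frac{\hat q_n(t)}{\hat q_n(B)}\;\frac{\partial}{\partial t}\big[2t\,\zeta_h^*(t^2-r^2)\big]\,dt,\qquad
\hat F_n(r)=1-\frac{\hat T_n(r)}{\hat T_n(a)}. \tag{2.6}
$$

This estimator does not use $\mu$. Below, $\|\cdot\|_\infty$ is the supremum norm on $[a,B]$, and Condition (Poi) is assumed throughout.

**Theorem 2.2.** *Let $1\le d\le m$, and let the data come from the jittered grid or satisfy Condition (P$_\rho$). Then, for all large $n$,*

$$
\sup_{F\in\mathcal F}\mathsf P\big(\|\hat F_n-F\|_\infty>Cr_N\big)\le N^{-2}.
$$

*In particular, $\|\hat F_n-F\|_\infty=O(r_N)$ $\mathsf P$-a.s. as $n\to\infty$, for every $F\in\mathcal F$.*

Our main result shows that this rate cannot be improved, even if $\mu$ is known.

**Theorem 2.3.** *(i) There is $c>0$ such that, for all large $N$, every test system satisfying Condition (S$_\delta$) and every estimator $\tilde F$,*

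$$
\sup_{F\in\mathcal F}\mathsf P\big(\|\tilde F-F\|_\infty\ge c\,r_N\big)\ge\tfrac34. \tag{2.7}
$$

*(ii) Under Condition (P$_\rho$), with any $1\le d\le m$ and $\rho=\rho_n$ such that $\log\rho_n=o(\log n)$, inequality (2.7) holds for all large $n$ with $\rho_n^{-2m-2}r_N$ in place of $r_N$.*

Thus $r_N$ is the exact minimax rate at fixed resolution. By (ii), the exponent is also unchanged if the intensity of noisy test points grows more slowly than every power of $n$.

To isolate the effect of occlusion we compare with *individual observation*. This means that, for every non-empty $A\subset K$, the number of spheres with trace $A$ is recorded.

**Theorem 2.4.** *Let $m=3$ and $\alpha>1/2$. Consider individual observation on test systems that lie in a plane and have at most $N$ points with mutual distances at least $\delta$. Let $N$ be large.*

*(i) For every such system and every estimator, (2.7) holds with $(\log N/N)^{\alpha/(2\alpha+3)}$ in place of $r_N$.*

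*(ii) There are such a system and an estimator $\tilde F$ for which*
$$
\sup_{F\in\mathcal F}\mathsf P\Big(\|\tilde F-F\|_\infty>C\big(\log^2 N/N\big)^{\alpha/(2\alpha+3)}\Big)\le N^{-2}.
$$

For a Lipschitz DF and a planar section in $\mathbb R^3$, the optimal error is therefore $N^{-1/5}$ without occlusion and $N^{-1/7}$ with it, up to logarithmic factors.

## 3. Reduction of Vacancy Probabilities to the Covariance

We combine three known devices: the Voronoi decomposition of a union of balls, see [4, 6]; the reduction of an integral over a polyhedron to its facets, see [15, 17]; and Craig's formula [3]

$$
\operatorname{erfc}(x)=\frac2\pi\int_0^{\pi/2}\exp\{-x^2/\sin^2\theta\}\,d\theta\quad\text{for } x\ge0. \tag{3.1}
$$

We write $\|\sigma\|$ for the total variation of a signed measure $\sigma$.

**Lemma 3.1.** *Let $P\subset\mathbb R^m$ be an intersection of at most $k$ closed half-spaces. There is a signed measure $\sigma$ on $[0,\infty)$ with $\|\sigma\|\le(1+k/2)^m$ and*

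$$
|P\cap B(o,D/2)|=\int\gamma_D(t)\,\sigma(dt)\quad\text{for all } D\ge0.
$$

**Proof of Lemma 3.1.** For such a polyhedron $P$ in $\mathbb R^j$ put
$$\Phi_P(\lambda)=(\lambda/\pi)^{j/2}\int_Pe^{-\lambda\|x\|^2}dx .$$
We show by induction on $j$ that

$$
\Phi_P(\lambda)=\int\operatorname{erfc}(u\sqrt\lambda)\,\sigma_P(du)\quad\text{for }\lambda>0,\qquad\|\sigma_P\|\le(1+k/2)^j, \tag{3.2}
$$

with a signed measure $\sigma_P$ on $[0,\infty)$. This is trivial if $j=0$ or if $P$ has empty interior.

Otherwise let $G$ run through the facets of $P$. Let $n_G$ be the outer unit normal of $G$, and let $u_G$ be the value of $\langle x,n_G\rangle$ on $G$. Regard $G$ as a polyhedron in its own hyperplane, with origin $u_Gn_G$. The divergence theorem gives

$$
\Phi_P'(\lambda)=\frac{(\lambda/\pi)^{j/2}}{2\lambda}\int_P\operatorname{div}\big(xe^{-\lambda\|x\|^2}\big)dx=\frac1{2\sqrt{\pi\lambda}}\sum_Gu_Ge^{-\lambda u_G^2}\,\Phi_G(\lambda).
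$$

By the induction hypothesis and (3.1), $\Phi_G(\lambda)=\int e^{-\lambda s}\tau_G(ds)$ for a signed measure $\tau_G$ on $[0,\infty)$ with $\|\tau_G\|\le(1+k/2)^{j-1}$. Integration from $\lambda$ to $\infty$ yields

$$
\Phi_P(\lambda)=\Phi_P(\infty)-\sum_{G:\,u_G\ne0}\int\frac{u_G}{2\sqrt{u_G^2+s}}\operatorname{erfc}\Big(\sqrt{\lambda(u_G^2+s)}\Big)\,\tau_G(ds).
$$

Here $\Phi_P(\infty)\in[0,1]$, $\operatorname{erfc}(0)=1$, and the fraction has modulus at most $1/2$. Hence the representation in (3.2) holds with
$$\|\sigma_P\|\le1+\tfrac k2(1+k/2)^{j-1}\le(1+k/2)^j.$$

Now let $j=m$. For the half-space $H_u=\{x_1\ge u\}$, $u\ge0$, we have $2\Phi_{H_u}(\lambda)=\operatorname{erfc}(u\sqrt\lambda)$ and $2|H_u\cap B(o,D/2)|=\gamma_D(2u)$. Moreover, for any polyhedron,
$$\int_Pe^{-\lambda\|x\|^2}dx=\lambda\int_0^\infty e^{-\lambda s}\,|P\cap B(o,\sqrt s)|\,ds .$$
By uniqueness of Laplace transforms and continuity in $D$, (3.2) implies $|P\cap B(o,D/2)|=\int\gamma_D(2u)\,\sigma_P(du)$. $\square$

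**Corollary 3.1.** *Let $A\subset\mathbb R^m$ have $k$ points and let $Q$ be an intersection of $k'\ge0$ closed half-spaces. There is a signed measure $\sigma$ with $\|\sigma\|\le k(k+k')^m$ and*

$$
|Q\cap(A\oplus B(o,D/2))|=\int\gamma_D(t)\,\sigma(dt)\quad\text{for all } D\ge0.
$$

**Proof of Corollary 3.1.** Up to a null set, the set on the left is the disjoint union over $y\in A$ of the sets $Q\cap P_y\cap B(y,D/2)$, where $P_y$ is the Voronoi cell of $y$ with respect to $A$. Apply Lemma 3.1 to each polyhedron $(Q\cap P_y)-y$. $\square$

**Proof of Theorem 2.1.** Corollary 3.1 with $Q=\mathbb R^m$ gives
$$\log\mathsf P(K\cap\Xi=\emptyset)=-\mu\int|K\oplus B(o,D/2)|\,dF(D)=-\int\psi\,d\sigma$$
with $\|\sigma\|\le k^{m+1}$. It remains to insert $\psi(t)=\log q(t)-2\log q(0)$. $\square$

## 4. Rates of Uniform Strong Consistency of $\hat F_n$

Put $U(s)=T(\sqrt s)$ and $U_\nu(s)=\Gamma(\nu)^{-1}\int_0^\infty y^{\nu-1}U(s+y)\,dy$. From (2.2), (2.3) and an integration by parts we get

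$$
-\psi'(t)=b_m\Gamma(\nu+1)\,U_\nu(t^2),\qquad \psi(t)=\log\frac{q(t)}{q(B)}. \tag{4.1}
$$

**Lemma 4.1.** *There is $k_1=k_1(\alpha,m)$ with the following property. For every $F\in\mathcal F$ and every interval $I\subset[a,B]$ of length $h\le1$, the function $q$ differs on $I$ from a polynomial of degree at most $k_1$ by at most $Ch^\beta$.*

**Proof of Lemma 4.1.** Let $\Delta_x$ be the difference operator with step $x$, and fix integers $k_2>\alpha$ and $k_3>\nu$. By (2.1), $|\Delta_x^{k_2}U|\le Cx^\alpha$ on $[a^2,\infty)$ for $x>0$. The $k_3$-th difference of $y\mapsto y_+^{\nu-1}$ with step $-x$ is supported in $[0,\infty)$ and is integrable. By scaling, its $L^1$ norm is $Cx^\nu$. Letting $k_2$ differences act on $U$ and $k_3$ on this kernel, we obtain
$$|\Delta_x^{k_2+k_3}U_\nu|\le Cx^{\alpha+\nu}\quad\text{on }[a^2,\infty).$$

Whitney's theorem [5] states that a continuous function on an interval can be approximated by a polynomial of degree less than $k$, with error at most a constant $C_k$ times the supremum of its $k$-th differences there. By (4.1), $\psi'$ is therefore within $Ch^{\alpha+\nu}$ of a polynomial of bounded degree on $I$. After integration, $|\psi-P|\le Ch^\beta$ on $I$ for a polynomial $P$ of bounded degree.

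Fix $t_0\in I$. Since $\psi$ is Lipschitz, $|P-\psi(t_0)|\le Ch$ on $I$. Expanding $\exp\{P-\psi(t_0)\}$ up to order $\lceil\beta\rceil$ and using (2.3) proves the lemma. $\square$

**Proof of Theorem 2.2.** By (2.4), the inner averages in (2.5) have means $\int qe_{I,k}$. Their summands have variance at most $C$ and modulus at most $Ch^{-1/2}$. Since $Nh\ge\log N$, Bernstein's inequality and a union bound show that, with probability at least $1-N^{-2}$, all averages are within $C(\log N/N)^{1/2}$ of their means.

The projection onto polynomials of degree $k_1$ on $I$ is bounded in the supremum norm, uniformly in $I$. On the above event, Lemma 4.1 thus gives

$$
\|\hat q_n-q\|_\infty\le C\Big(\frac{\log N}{Nh}\Big)^{1/2}+Ch^\beta\le Ch^\beta .
$$

As $q\ge c$, the logarithm in (2.6) is then within $Ch^\beta$ of $\psi(t)$.

The function $\zeta^*$ is smooth and vanishes near $0$. It satisfies $\Gamma(\nu)^{-1}\int_0^x(x-y)^{\nu-1}\zeta^*(y)\,dy=\zeta(x)$. Both $\zeta^*$ and its derivative are $O(x^{-\nu-1})$ as $x\to\infty$, so they are integrable. Replace the logarithm in (2.6) by $\psi(t)$ and integrate by parts, using $\psi(B)=0$ and (4.1). The result is

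$$
\int_0^\infty U_\nu(r^2+x)\,\zeta_h^*(x)\,dx=\int_0^1U(r^2+hx)\,\zeta(x)\,dx=T(r)+O(h^\alpha).
$$

The derivative in (2.6) has $L^1$ norm at most $Ch^{-\nu-1}$ on $[r,B]$. Hence
$$\|\hat T_n-T\|_\infty\le Ch^\alpha+Ch^{\beta-\nu-1}\le Cr_N.$$
Since $T(a)=\mu$, a bound of the same order holds for $\hat F_n-F$. The almost sure statement follows from the Borel–Cantelli lemma. $\square$

## 5. Proof of the Lower Bound

Fix $a<a_1<a_2<a_3<a_4<B$. Call a sphere *small* if its diameter is in $[a_1,a_2]$ and *large* if it is in $[a_3,a_4]$. We shall perturb the large spheres. Corollary 3.1 shows that this changes the probability of every local pattern of labels very little. We must also show that the affected patterns are not rare. This is where occlusion, or noise, enters.

### 5.1. The hypotheses

Under (S$_\delta$) put $\rho=1$. Divide $[a_3,a_4]$ into $\lceil\rho^2\rceil$ intervals of equal length $2w$, called *slabs*, so that $w\asymp\rho^{-2}$. Let $h\le N^{-c}$ be a bandwidth to be chosen later, and put $R=\lceil h^{\min(\alpha,1)-1}\rceil$. Then $Rh\asymp h^{\min(\alpha,1)}=o(w)$.

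In the upper halves of the slabs choose $M\asymp1/(Rh)$ disjoint blocks $[s_j,s_j+Rh)$. Define the *locations*
$$s_{jl}=s_j+(l-1)h,\qquad 1\le j\le M,\quad 1\le l\le R.$$

Fix $\chi,\chi^+\in C_c^\infty(0,1)$ such that $\chi\not\equiv0$, $\chi^+\ge|\chi|$, and the moments of $\chi$ of orders $0,\dots,m+2$ vanish. Write $\chi_s(D)=h^{\alpha-1}\chi((D-s)/h)$, and define $\chi_s^+$ likewise. For small $\varepsilon>0$ consider the probability densities

$$
f_{0l}=(1-\vartheta)f^*+\varepsilon\sum_{j=1}^M\chi^+_{s_{jl}},\qquad f_{jl}=f_{0l}+\varepsilon\chi_{s_{jl}}, \tag{5.1}
$$

where $\vartheta=\varepsilon Mh^\alpha\int\chi^+\le C\varepsilon$.

The bumps contribute at most $C\varepsilon$ to the constant in (2.1). For $\alpha>1$ this follows from the disjointness of their supports. For $\alpha\le1$, their absolute mass in an interval of length $x\le B$ is at most $C\varepsilon xh^{\alpha-1}$ if $x\le h$, and at most $C\varepsilon h^\alpha(1+x/(Rh))$ if $x>h$. Both bounds are at most $C\varepsilon x^\alpha$. Hence the DFs of (5.1) belong to $\mathcal F$ for small $\varepsilon$.

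We record two further properties. For fixed $l$, the $M+1$ DFs have mutual uniform distances at least $c\varepsilon h^\alpha$. The mass of each slab is of order $w$ and does not depend on $j$ or $l$.

Let $\mathsf P_{jl}$ be the law of the data under $f_{jl}$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence. Suppose that, with $C$ independent of $\varepsilon$,

$$
\sum_{l=1}^R\sum_{j=1}^M\mathrm{KL}(\mathsf P_{jl},\mathsf P_{0l})\le C\varepsilon^2h^{-1}\log N. \tag{5.2}
$$

Since $RM\asymp1/h$ and $\log M\ge c\log N$, for a small fixed $\varepsilon$ there is then an $l$ with
$$\frac1M\sum_{j=1}^M\mathrm{KL}(\mathsf P_{jl},\mathsf P_{0l})\le\frac1{16}\log M .$$
We apply Fano's inequality in the form of [19, Theorem 2.5]. It says that, under this bound and for large $M$, every estimator errs by at least half the minimal mutual distance with probability at least $3/4$ under one of the $M+1$ hypotheses. Therefore **(5.2) implies (2.7) with $h^\alpha$ in place of $r_N$.**

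### 5.2. Two lemmas

**Lemma 5.1.** *Let $-1<\theta\le m+1$, $\lambda\in\mathbb R$ and $H\in C^\infty[0,1]$. Put $\kappa(D,t)=D^\lambda(D-t)^\theta H(t/D)$ for $0\le t<D$, and $\kappa(D,t)=0$ for $t\ge D$. Then, summing over all locations $s$,*

$$
\sup_{t\ge0}\sum_s\Big|\int\kappa(D,t)\,\chi_s(D)\,dD\Big|\le Ch^{\alpha+\theta},
$$

*where $C$ may also depend on $\kappa$.*

**Proof of Lemma 5.1.** The integral vanishes for $t\ge s+h$. For $|t-s|\le h$ it is at most $Ch^{\alpha+\theta}$ in modulus.

For $t<s-h$ we have $|\partial_D^{m+3}\kappa|\le C(s-t)^{\theta-m-3}$ on $[s,s+h]$. Taylor's formula and the vanishing moments of $\chi$ bound the integral by
$$Ch^{\alpha+m+3}(s-t)^{\theta-m-3}\le Ch^{\alpha+\theta}\Big(\frac h{s-t}\Big)^2.$$
The locations are $h$-separated, so the assertion follows by summation. $\square$

By (2.2), $\gamma_D(t)$ has this form with $\theta=\nu+1$, because
$$\int_x^1(1-u^2)^\nu du=(1-x)^{\nu+1}\int_0^1v^\nu\big(2-(1-x)v\big)^\nu dv .$$
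Together with Corollary 3.1 this gives, for every cube $Q$ and every set $A$ of $k$ points,

$$
\sum_s\Big|\int|Q\cap(A\oplus B(o,D/2))|\,\chi_s(D)\,dD\Big|\le Ck^{m+1}h^\beta. \tag{5.3}
$$

The small spheres have the same intensity under all hypotheses (5.1). Given $\eta>0$, call a non-empty set $A\subset K$ *frequent* if the mean number of small spheres with trace $A$ is at least $\eta$.

**Lemma 5.2.** *There is a constant $\eta>0$ such that, under Condition (S$_\delta$), the trace of any large sphere is a union of frequent sets.*

**Proof of Lemma 5.2.** Let $B(x,r_1)$ be large with trace $A$, and let $y\in A$. Put $r_0=(a_1+a_2)/4$, $\tau=r_0/r_1\le1-c$ and $x'=(1-\tau)y+\tau x$. Then $\|y-x'\|\le r_0$. For $z\in K\setminus A$,

$$
\|z-x'\|^2=(1-\tau)\|z-y\|^2+\tau\|z-x\|^2-\tau(1-\tau)\|x-y\|^2\ge r_0^2+(1-\tau)\delta^2 .
$$

Hence $\|z-x'\|\ge r_0+4\eta_0$ for a constant $\eta_0>0$, which we take so small that $2r_0+4\eta_0\le a_2$.

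Consider the spheres with centre in $B(x',\eta_0)$ and radius in $[r_0+\eta_0,r_0+2\eta_0]$. They are small, contain $y$ and miss $K\setminus A$. Their mean number is at least $c$. By (S$_\delta$), the set $A$ has a bounded number of subsets. So, for a suitable constant $\eta$, one of the subsets containing $y$ is frequent. $\square$

### 5.3. Proof of Theorem 2.3

*Step 1: revealing approximate positions.* Divide $\mathbb R^m$ into congruent cubes of diameter $w/4$. A *cell* is the product of a cube and a slab. Let $\mathcal G$ consist of $K$ and the list of the cells $Q_i\times I_i$ containing the centres and diameters of the large spheres. The law of $\mathcal G$ is the same under all hypotheses. Given $\mathcal G$, the large spheres are independent. Until Step 4 we argue conditionally on $\mathcal G$.

Let $K_i^+$ be the set of test points covered by some sphere with parameters in the $i$-th cell. Let $K_i^-$ be the set of those covered by all such spheres. Put $K_i=K_i^+\setminus K_i^-$ and $k_i=\#K_i$. The trace $A_i$ of the $i$-th sphere satisfies $K_i^-\subset A_i\subset K_i^+$.

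Let $n_i\ge1$ count the large spheres whose cubes are within distance $B$ of $Q_i$. Each point of $K_i^+$ lies in at most $n_i$ of the sets $K^+_{i'}$.

*Step 2: masks.* We construct independent random sets $E_i\subset K_i^+$. They are independent of the large spheres, and their laws do not depend on the hypothesis.

Under (S$_\delta$), the numbers of small spheres with given non-empty traces are independent Poisson variables. Suppose that a frequent set $A$ is contained in $K_i^+$ for exactly $n(A)\ge1$ indices $i$. Split off from the count of $A$ one independent Poisson variable of mean $\eta/n(A)$ for each of these indices. Let $E_i$ be the union of the frequent subsets of $K_i^+$ whose $i$-th variable is positive. The size of $K_i^+$ is bounded. Hence every union of frequent subsets of $K_i^+$ is taken by $E_i$ with probability at least
$$\omega_i=c\,n_i^{-C}.$$

Under (P$_\rho$), generate the errors in two stages. First set each label to $1$ with probability $p'=p/(1-p)$. Then turn each $1$ into $0$ with probability $p$. This gives the required error probabilities. If $y$ lies in $n(y)\ge1$ of the sets $K_i$, realize its first stage by $n(y)$ independent trials, one for each such $i$, with success probability
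$$1-(1-p')^{1/n(y)}\in[p'/n(y),\,p'].$$
Let $E_i$ be the set of $y\in K_i$ whose $i$-th trial succeeds. Every subset of $K_i$ is taken by $E_i$ with probability at least
$$\omega_i=(c/n_i)^{k_i}.$$

In both cases put $S_i=A_i\cup E_i$. The $S_i$ are independent. The data can be generated from $\mathcal G$, the $S_i$, and further randomness whose law is the same under $f_{jl}$ and $f_{0l}$. By data processing and the inequality $\mathrm{KL}\le\chi^2$,

$$
\mathrm{KL}(\mathsf P_{jl},\mathsf P_{0l})\le\mathsf E\sum_i\sum_S\frac{\big(\mathsf P_{jl}(S_i=S\mid\mathcal G)-\mathsf P_{0l}(S_i=S\mid\mathcal G)\big)^2}{\mathsf P_{0l}(S_i=S\mid\mathcal G)}. \tag{5.4}
$$

*Step 3: the terms of (5.4).* The two conditional laws of the $i$-th sphere differ only for diameters in the upper half of $I_i$. A non-zero numerator therefore requires $S=A\cup E$, where $E$ is a possible value of $E_i$ and $A$ is the trace of a sphere with centre in $Q_i$ and diameter in that upper half.

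With probability at least $c$ under $f_{0l}$, the diameter of the $i$-th sphere lies in the lowest quarter of $I_i$. Its radius is then at least $w/4$ smaller than that of the sphere just mentioned. As $Q_i$ has diameter $w/4$, this implies $K_i^-\subset A_i\subset A$.

Under (S$_\delta$), Lemma 5.2 shows that $S$ is a union of frequent sets, so $E_i=S$ with probability at least $\omega_i$. Under (P$_\rho$), we have $E_i=S\cap K_i$ with probability at least $\omega_i$. In either case the two events together imply $S_i=S$. Thus

$$
\mathsf P_{0l}(S_i=S\mid\mathcal G)\ge c\,\omega_i. \tag{5.5}
$$

For the numerators, let $v_{ijl}$ be the $\ell^1$ distance between the two conditional laws of $S_i$. It is at most the $\ell^1$ distance between the two laws of $A_i$. By inclusion–exclusion, the latter is at most $2^{k_i}$ times the sum, over $A\subset K_i$, of the absolute changes in the probability that the $i$-th sphere hits $A$. The product of $|Q_i|$ and the mass of $I_i$ is at least $cw^{m+1}$. Therefore

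$$
v_{ijl}\le\frac{C\,2^{k_i}\varepsilon}{w^{m+1}}\sum_{A\subset K_i}\Big|\int|Q_i\cap(A\oplus B(o,D/2))|\,\chi_{s_{jl}}(D)\,dD\Big|.
$$

By (5.3),
$$\sum_{j,l}v_{ijl}\le C^{k_i}\,\varepsilon\, w^{-m-1}h^\beta\,1\{k_i\ge1\}.$$
The sum over $S$ in (5.4) is at most $Cv_{ijl}^2/\omega_i$ by (5.5). We conclude that

$$
\sum_{j,l}\mathrm{KL}(\mathsf P_{jl},\mathsf P_{0l})\le\varepsilon^2w^{-2m-2}h^{2\beta}\;\mathsf E\sum_{i:\,k_i\ge1}\frac{C^{k_i}}{\omega_i}. \tag{5.6}
$$

*Step 4: averaging over $\mathcal G$.* We claim that the expectation in (5.6) is at most $CN$. By the Mecke formula [2], we may integrate over the parameters of the $i$-th sphere and treat $n_i-1$ as a Poisson variable with bounded mean.

Under (S$_\delta$), only centres within bounded distance of $K$ contribute, and these fill a volume of at most $CN$. Moreover $k_i\le C$ and $\mathsf En_i^C\le C$.

Under (P$_\rho$), only centres within bounded distance of $W_n$ contribute, and these again fill a volume of at most $CN$. The set $K_i$ lies between two concentric spheres whose squared radii differ by at most $Cw$. Such a shell meets any $d$-plane in $d$-volume at most $C\sqrt w\le C/\rho$. Given the cells, $k_i$ is thus Poisson with bounded mean, and
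$$\mathsf E(Cn_i)^{k_i}\le\mathsf Ee^{Cn_i}\le C.$$

This proves the claim. Finally choose
$$h=\Big(\frac{\log N}{N\rho^{4m+4}}\Big)^{1/(2\beta+1)}.$$
Then (5.6) gives (5.2). Since $\alpha/(2\beta+1)<1/2$, we have $h^\alpha\ge\rho^{-2m-2}r_N$. Both parts of Theorem 2.3 follow. $\square$

## 6. Planar Sections with Individually Observed Profiles

Let $m=3$ and let $K$ be a $\delta$-separated subset of a plane. The number of spheres with non-empty trace $A$ is Poisson with mean

$$
\Lambda(A)=\int_0^BV_A(t)\,g(t)\,dt,
$$

and these numbers are independent. Here $g$ is given by (1.1), and $V_A(t)$ is the area of the set of centres of discs with diameter $t$ and trace $A$. A rare trace can no longer be imitated by several small spheres, so (5.5) has no counterpart. The next lemma takes its place.

**Lemma 6.1.** *Suppose that $V_A$ does not vanish identically on $[0,a_4]$. Then there is $\ell=\ell(A)>0$ such that*

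*(a) $\int_0^{a_4}V_A(t)\,dt\le C\ell^3$;*

*(b) the total variation of $V_A'$ on $[0,a_4]$ is at most $C\ell$;*

*(c) $\Lambda(A)\ge c\ell^3$ under each density $f_{0l}$ of (5.1).*

**Proof of Lemma 6.1.** Put the origin at a point of $A$. Only the boundedly many test points in $B(o,2B)$ matter. Let $a_5=(a_4+B)/2$. Under $f_{0l}$ we have $g\ge c$ on $[\delta/2,a_5]$.

The region with area $V_A(t)$ is bounded by arcs of circles of radius $t/2$ about test points. Hence $V_A$ is Lipschitz and $V_A'(t)=t\,\Theta(t)/4$ a.e. Here $\Theta$ is the sum of the central angles of these arcs, counted positively for circles about points of $A$ and negatively otherwise.

The arrangement of circles changes only when $t$ is the distance of two test points or the circumdiameter of three. Between these boundedly many values,
$$\Theta(t)=\text{const}+\sum_{y,y'}n_{yy'}\arccos\big(\|y-y'\|/t\big)$$
with integers $n_{yy'}$. So $\Theta'$ is semialgebraic of bounded complexity and changes sign a bounded number of times. Consequently

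$$
\text{the variation of } V_A' \text{ on } [0,a_4] \text{ is at most } C\sup_{[0,a_4]}|\Theta|. \tag{6.1}
$$

If $A$ is a single point, take $\ell=1$. Then (a) is clear, and (b) follows from (6.1). Part (c) holds because every disc of diameter less than $\delta$ that contains the point has trace $A$.

Now let $\#A\ge2$, so that all discs with trace $A$ have diameter at least $\delta$. Represent the disc with centre $x$ and diameter $t$ by $z=(x,s)$, where $s=t^2/4-\|x\|^2$. This map is bi-Lipschitz for $\delta/2\le t\le B$ and $\|x\|\le B$. The disc contains $y$ if and only if the affine function

$$
\pi_y(z)=s+2\langle x,y\rangle-\|y\|^2 \tag{6.2}
$$

is non-negative. The discs with trace $A$ and diameter at most $a_4$ thus form a convex set. Let $\ell\le C$ be its diameter. Then (a) is immediate. The arcs above lie in a set of diameter at most $\ell$, so $|\Theta|\le C\ell$, and (6.1) gives (b).

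For (c), choose $z,z'$ in this convex set with $\|z-z'\|\ge\ell/2$, and let $z_0$ be their midpoint. Call $y$ *tight* if $|\pi_y(z_0)|\le\eta_1\ell$, where $\eta_1$ is a small constant. Since $\pi_y$ does not change sign between $z$ and $z'$, a tight point satisfies $|\pi_y(z)-\pi_y(z')|\le2\eta_1\ell$.

Suppose there were three tight points. They are $\delta$-separated and lie within $C\eta_1$ of a circle of diameter at most $B$. They therefore span a triangle of area at least $c$, and the matrix of their gradients $(2y,1)$ has a bounded inverse. This gives $\|z-z'\|\le C\eta_1\ell$, which is impossible for small $\eta_1$.

So at most two points are tight. If there are two, the angle between their gradients is bounded away from $0$ and $\pi$. Hence the tight constraints hold on a wedge at $z_0$ with opening at least $c$. All other constraints hold on a ball of radius $c\ell$ about $z_0$, on which the diameters stay in $[\delta/2,a_5]$. The wedge and the ball intersect in volume at least $c\ell^3$. This proves (c). $\square$

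**Proof of Theorem 2.4 (i).** Use the hypotheses (5.1) with $\rho=1$ and $h=(\log N/N)^{1/(2\alpha+3)}$. Adding $\varepsilon\chi_s$ to the density changes $g$ by $\mu\varepsilon u_s$, where

$$
u_s(t)=\int_t^\infty\frac{t\,\chi_s(D)}{\sqrt{D^2-t^2}}\,dD=\bar u_s''(t),\qquad
\bar u_s(t)=\int_t^\infty\int_t^D\sqrt{D^2-x^2}\,dx\;\chi_s(D)\,dD .
$$

Both functions vanish for $t\ge a_4$. Lemma 5.1 with $\theta=-1/2$ and $\theta=3/2$ gives
$$\sum_s|u_s|\le Ch^{\alpha-1/2},\qquad\sum_s|\bar u_s|\le Ch^{\alpha+3/2}.$$
Since $V_A(0)=V_A'(0+)=0$, two integrations by parts show that $\int V_Au_s\,dt=\int\bar u_s\,dV_A'$. Parts (a) and (b) of Lemma 6.1 now yield

$$
\sum_s\Big(\int V_Au_s\,dt\Big)^2\le C\min\big\{h^{2\alpha-1}\ell^6,\;h^{2\alpha+3}\ell^2\big\}\le Ch^{2\alpha+2}\ell^3 .
$$

In the last step we used the first term for $\ell\le h$ and the second for $\ell>h$.

The divergence between Poisson laws with means $\Lambda'$ and $\Lambda$ is at most $(\Lambda'-\Lambda)^2/\Lambda$. There are at most $CN$ possible traces. By Lemma 6.1 (c),
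$$\sum_{j,l}\mathrm{KL}(\mathsf P_{jl},\mathsf P_{0l})\le CN\varepsilon^2h^{2\alpha+2}.$$
This holds for each fixed $K$, hence also for random $K$. It is (5.2), and (i) follows. $\square$

**Proof of Theorem 2.4 (ii).** Put $h=(\log^2N/N)^{1/(2\alpha+3)}$ and $N'=\lfloor N/4\rfloor$. Let $\xi_1,\dots,\xi_{N'}$ be independent and uniform on $[\log a,\log B]$. The test system consists of well separated translates of the quadruples

$$
e^{\xi_i}\big\{(\pm\tfrac12,0),\ (0,\pm\tfrac12e^h)\big\}.
$$

It is $\delta$-separated because $a\ge2\delta$. Let $Z_i$ count the spheres that contain the first two points of the $i$-th quadruple and neither of the other two.

For $\xi_i=0$, the corresponding discs are described in the coordinates of (6.2) by
$$\tfrac14+|x_1|\le s<\tfrac14e^{2h}-e^h|x_2| .$$
This is a tetrahedron with volume of order $h^3$. For small $h$, its discs have diameters in $[1,e^{2h}]$. By scaling, given $\xi_i=\xi$ the count $Z_i$ is Poisson with mean

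$$
v_h\,e^{3\xi}\int p_h(y)\,g(e^{\xi+y})\,dy, \tag{6.3}
$$

where $v_h\asymp h^3$ is known and $p_h$ is a known probability density on $[0,2h]$. Since $\alpha>1/2$, a dyadic decomposition of the first integral in (1.1) shows that $g\le C$. The mean (6.3) is therefore at most $Ch^3$.

In logarithmic variables the inversion formula in (1.1) reads
$$T(e^u)=\int_0^\infty J(x)\,g(e^{u+x})\,dx,\qquad J(x)=\frac2\pi\,(1-e^{-2x})^{-1/2}\,1\{x>0\}.$$
Choose a function $\phi_h$ on $[0,h]$ with $|\phi_h|\le C/h$ such that $\phi_h*p_h$ has integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. This is possible because, after rescaling by $h$, the required moments of $\phi_h$ solve a triangular system with unit diagonal and bounded coefficients. They can then be realized by a bounded polynomial on $[0,1]$.

The function $J_h=J*\phi_h$ vanishes for $x<0$ and satisfies $|J_h(x)|\le C(x+h)^{-1/2}$ for $0\le x\le\log(B/a)$. Define

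$$
\tilde T(e^u)=\frac1{N'}\sum_{i=1}^{N'}X_i,\qquad X_i=\frac{\log(B/a)}{v_h}\,J_h(\xi_i-u)\,e^{-3\xi_i}Z_i .
$$

For $\log a\le u\le\log B$, formula (6.3) gives
$$\mathsf EX_i=\int(\phi_h*p_h)(x)\,T(e^{u+x})\,dx=T(e^u)+O(h^\alpha).$$
Furthermore $\mathsf E(Z_i^k\mid\xi_i)\le Ch^3k!$, so that for $k\ge2$
$$\mathsf E|X_i|^k\le C^k\,k!\;h^{-3}\log(1/h)\;h^{-7(k-2)/2}.$$
By Bernstein's inequality, with probability at least $1-N^{-4}$,

$$
|\tilde T(e^u)-T(e^u)|\le Ch^\alpha+\frac{C\log N}{\sqrt{Nh^3}}+\frac{C\log N}{Nh^{7/2}}\le Ch^\alpha,
$$

where we used $\alpha>1/2$ once more.

Evaluate $\tilde T$ on a grid of mesh $1/N$ starting at $a$, and extend it as a step function. This adds an error of order $N^{-\min(\alpha,1)}\le h^\alpha$. A union bound over the grid proves the assertion for $\tilde F=1-\tilde T/\tilde T(a)$. $\square$

## 7. Concluding Remarks

Theorem 2.3 applies to all data derived from the labels by further randomization. One example is a photon-count image, that is, a process on $W_n$ which given $\Xi$ is Poisson with intensity $\lambda_0+\lambda_11_\Xi$, where $\lambda_0,\lambda_1>0$ are fixed. It arises under (P$_\rho$), for suitable $\rho$ and $p$, by thinning the points with observed label $1$.

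Some irregularity of the test system is needed in Theorem 2.2. On a fixed lattice there are only finitely many traces up to translation. The law of the data then depends on finitely many linear functionals of $\mu F$, and $F$ is not identifiable. Likewise, under (S$_\delta$) the spheres of diameter less than $\delta$ affect the data only through their total volume per unit volume. This is why we assumed $F(a)=0$. Without that assumption, the proof of Theorem 2.2 still gives the rate $r_N$ for $\mu(1-F)$ on $[a,B]$.

Three questions remain open. We do not know the best power of $\rho_n$ in Theorem 2.3 (ii), and hence the rate when the resolution grows polynomially with the window. The bounds in Theorem 2.4 differ by a logarithmic factor. Finally, our lower bounds do not cover test points that are chosen sequentially in the light of earlier labels.
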